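# Limits of engineered dissipation in temporal information processing with Haar-random quantum reservoirs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dissipation can improve small quantum reservoirs. Xiong et al. asked whether it can also remove the exponential concentration that they found in large scrambling reservoirs. We show that it cannot when one Haar-random unitary on $n$ qubits is reused at every step, and the dissipation consists of memoryless channels that act between the steps and are chosen independently of the unitary. The channels may be non-local, non-unital and time-dependent. When each input overwrites at least one qubit, the largest achievable variance of a Pauli output is $(1+o(1))2^{-n}$, uniformly in time, and resetting the whole reservoir attains it. In the same setting, with $n_h$ hidden qubits, no dissipation improves the memory bound of Xiong et al. at any delay up to $2^{n_h/25}$. Both results follow from a covariance formula for repeated uses of one random unitary. For arbitrary channels, however weakly dissipative, we prove a bound on time averages. It implies that traceless observables of norm one have mean square $O((n/2^n)^{1/3})$ in every steady state.

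## I. Introduction

Quantum reservoir processing (QRP) feeds a time series into a fixed quantum system and trains only a classical readout [1]. Dissipation is central to this scheme, since it removes old inputs and supplies the purity from which a signal is formed. Tuning it can improve small reservoirs and change what they remember [2, 3].

Large reservoirs face a different obstacle. Xiong et al. [4] modelled extreme scrambling by a random unitary on $n_a$ accessible and $n_h$ hidden qubits. They found that the variance of a Pauli output saturates at $2^{-n_a-2n_h}$, so exponentially many shots are needed to resolve it. They left open whether engineered dissipation can keep recent inputs resolvable as the reservoir grows.

Two facts suggest that it might. First, non-unital noise prevents barren plateaus for local observables in random circuits [5]. Second, a reservoir applies the *same* unitary indefinitely. Dissipation could therefore slowly steer it into rare states that this particular unitary maps to a large signal. An expansion at a fixed number of steps cannot exclude such behaviour.

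In this work we answer the question for Haar-random reservoirs, with memoryless dissipation that acts between iterations and does not depend on the sampled unitary. We allow every such channel and every running time. Dissipation can raise the variance by a factor of $2^{n_h}$ and no more. The optimum is reached by erasing the reservoir at each step, which turns it into a memoryless quantum extreme learning machine. Table I summarizes the results.

| Quantity | No added dissipation [4] | Arbitrary dissipation |
|---|---|---|
| Variance, overwriting inputs | $2^{-n_a-2n_h}$ after saturation | optimum $(1+o(1))2^{-n}$ at all times (Corollary 1) |
| Memory after $\ell$ iterations, overwriting inputs | $O(2^{-n_h-\ell n_a})$ | optimum $\Theta(2^{-n_h-\ell n_a})$ for $\ell\le 2^{n_h/25}$ (Theorem 2) |
| Steady-state mean square, any channel | not treated | $O((n/2^n)^{1/3})$ (Theorem 3) |

*Table I. Results for Pauli outputs of large reservoirs, with $n=n_a+n_h$.*

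The main tool is a bound on the tensor diagrams that arise from the Haar average. Every diagram except one is suppressed, whatever channels it contains. Nearly unitary channels need a second argument, which treats the reservoir unitary as a quantum register.

## II. Preliminaries

### A. Framework of QRP with dissipation

Let $d=2^n$. A unitary $U$ is drawn once from the Haar measure on $\mathbb U(d)$, and $\mathcal U(X)=UXU^\dagger$. The state and the output are

$$\rho_t=\mathcal U\,\mathcal N_t(\rho_{t-1}),\qquad \langle O\rangle_t=\operatorname{Tr}[O\rho_t].\tag{1}$$

The channel $\mathcal N_t$ includes both the dissipation and the encoding of the $t$-th input. Channels and observables are independent of $U$. So is $\rho_0$, unless we take a supremum over it. Observables are Hermitian and, without loss of generality, traceless.

In the architecture of Ref. [4], the input $\rho_{a_t}$ replaces $n_a\ge1$ accessible qubits. Set $d_a=2^{n_a}$ and $d_h=2^{n_h}$. We call the reservoir *overwriting* if

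$$\mathcal N_t(X)=\rho_{a_t}\otimes\operatorname{Tr}_a\mathcal E_t(X),\tag{2}$$

where the dissipation $\mathcal E_t$ is any channel on all $n$ qubits. It may, for example, measure the reservoir and apply an operation conditioned on the outcome. A readout placed after the dissipation is covered by taking the traceless part of $\mathcal E_{t+1}^\dagger(O)$ as the observable.

We write $\|\cdot\|_p$ for Schatten norms and $\|\cdot\|$ for the operator norm. The letter $C$ denotes absolute constants, and "large" means larger than an absolute constant. We have not optimized constants or error exponents.

### B. Unitarity

The Choi state of a channel and its centred version are

$$J=\frac1d\sum_{a,a'}|a\rangle\langle a'|\otimes\mathcal N(|a\rangle\langle a'|),\qquad J^\circ=J-\frac Id\otimes\mathcal N(I/d).$$

We call $u(\mathcal N)=\operatorname{Tr}[(J^\circ)^2]\le\operatorname{Tr}[J^2]\le 1$ the *unitarity*. It agrees with the quantity of Ref. [6] up to a factor $1-d^{-2}$. Write $u_t=u(\mathcal N_t)$. Every overwriting reservoir has $u_t\le1/d_a\le1/2$, whatever the dissipation (Lemma 1).

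### C. Memory indicator

Fix $\ell\le t$. Draw the initial state and the inputs up to step $t-\ell+1$ from any distribution independent of $U$, and keep the later inputs fixed. Let $\mathcal M_t(\ell;U)$ be the resulting variance of $\langle O\rangle_t$. It measures the sensitivity to data that have passed through $U$ at least $\ell$ times. The two memory indicators of Ref. [4] are the cases in which only one input, or only the initial state, is random.

## III. Results

### A. Concentration of the output

Define the traceless source terms

$$Y_1=\mathcal N_1(\rho_0)-I/d,\qquad Y_s=\mathcal N_s(I/d)-I/d\quad(s\ge2),$$

and the scalar sequence

$$v_0=0,\qquad v_t=\|Y_t\|_2^2+u_t\,v_{t-1}.\tag{3}$$

**Theorem 1 (Output of a dissipative reservoir at all times).** *Suppose that $u_s\le x$ for all $s$, that $D=xd$ is large, and that $1-x\ge D^{-1/50}$. Then for every $t\ge1$,*

$$\mathbb E_U\langle O\rangle_t^2=\frac{\operatorname{Tr}[O^2]}{d^2}\,(v_t+\epsilon_t),\qquad |\epsilon_t|\le CD^{-1/8}w_t^2+e^{-D^{1/50}},$$

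*where $w_t=\sum_{s=1}^t(t-s+1)^2x^{(t-s)/2}\|Y_s\|_2$. Moreover, $v_t\le1$ and $w_t\le16(1-x)^{-3}$.*

To leading order, Eq. (3) is the recursion that a fresh Haar unitary at every step would give. Within the stated error, the reservoir gains nothing from reusing $U$, however long it runs.

Two overwriting examples with pure inputs illustrate the formula.

- Without dissipation, $\|Y_s\|_2^2=1/d_h-1/d$ for $s\ge2$, and $u_s=(1-d_h^{-2})/d_a$. For a pure initial hidden state, $v_t\approx d_h^{-1}+d_a^{1-t}$. These are the two terms found in Ref. [4].
- With amplitude damping of strength $p$ on every qubit, $\|Y_s\|_2^2=((1+p^2)/2)^{n_h}-1/d$ for $s\ge 2$. At fixed $n_a$, the late-time mean square of a Pauli output scales as $2^{-\alpha n_h}$, with $\alpha=2-\log_2(1+p^2)$.

Damping thus lowers the concentration exponent continuously from $2$ to $1$. No dissipation lowers it further.

**Corollary 1 (Optimal dissipation).** *For overwriting reservoirs and every $t\ge1$,*

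$$\sup\operatorname{Var}_U\langle O\rangle_t=\big(1+O(d^{-1/8})\big)\frac{\operatorname{Tr}[O^2]}{d^2},$$

*uniformly in $t$ and $n_a$. The supremum is over all dissipation sequences, inputs and initial states that are independent of $U$.*

*Proof.* Theorem 1 with $x=1/2$ gives the upper bound. For the lower bound, let $\mathcal E_t$ reset every qubit to $|0\rangle$ and let $\rho_{a_t}$ be pure. Then $\rho_t$ is a Haar-random pure state, and the variance is $\operatorname{Tr}[O^2]/(d(d+1))$. ∎

*Practical consequences.* Let $O$ be a Pauli string. The outcomes of $N$ independent shots have relative entropy at most $N\langle O\rangle_t^2$ with respect to $N$ fair coins. By Pinsker's inequality and Theorem 1, their total variation distance has expectation at most $\sqrt{N/d}$ for a large overwriting reservoir. Resolving the output therefore takes $\Omega(2^n)$ shots for every dissipation and every washout time.

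### B. Decay of memory

Dissipation might instead be used to preserve a signal, by moving information out of the accessible qubits before they are overwritten. This does not slow the decay.

**Theorem 2 (Optimal memory).** *Consider an overwriting reservoir with large $d_h$. For every dissipation sequence, every $t$ and every $\ell\le\min\{t,d_h^{1/25}\}$,*

$$\mathbb E_U\mathcal M_t(\ell;U)\le\big(1+Cd_h^{-1/40}\big)\frac{\operatorname{Tr}[O^2]}{d^2}\,d_a^{1-\ell}.$$

*For each such $t$ and $\ell$, some dissipation sequence and input ensemble attain a fraction $1-1/d_a-O(d_h^{-1/40})$ of this bound.*

For a Pauli output the bound is $(1+o(1))/(d_hd_a^\ell)$, which is the order obtained in Ref. [4] without dissipation. The same method controls the worst initial state.

**Proposition 1 (Washout and spectral gap).**

*(a) Suppose that $u_s\le x\le1$ for all $s$, that $xd$ is large, and that $\ell\le(xd)^{1/20}$. Two runs with the same channels satisfy*

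$$\mathbb E_U\sup_{\rho_0,\rho_0'}\|\rho_\ell-\rho'_\ell\|_1^2\le4d^3x^{\ell-1}.$$

*(b) For any channel $\mathcal N$ and large $d$, with probability at least $1-2/d$, all eigenvalues of $\mathcal U\mathcal N$ on traceless matrices have modulus at most $\sqrt{u(\mathcal N)}+o(1)$. The $o(1)$ is uniform in $\mathcal N$.*

### C. Arbitrarily weak dissipation

Inputs can also be encoded without overwriting qubits, for instance by rotations. The unitarity may then be arbitrarily close to one, and relaxation may be arbitrarily slow. The next result needs no assumption on the unitarity.

**Theorem 3 (Time averages and steady states).** *Let $\mathcal N_s$ be arbitrary channels and $O_s$ traceless observables with $\|O_s\|\le1$, all independent of $U$. For every $t\ge1$,*

$$\mathbb E_U\sup_{\rho_0}\Big|\frac1t\sum_{s=1}^t\operatorname{Tr}[O_s\rho_s]\Big|^2\le C\Big(\frac1t+\Big(\frac nd\Big)^{1/3}\Big).$$

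*In particular, for any channel $\mathcal N$ and any traceless $O$ with $\|O\|\le1$,*

$$\mathbb E_U\sup_{\rho:\ \mathcal U\mathcal N(\rho)=\rho}\operatorname{Tr}[O\rho]^2\le C(n/d)^{1/3},$$

*where the supremum is over density matrices.*

Choose $O_s=y_sO$ for a target sequence with $|y_s|\le1$ that is independent of $U$. The theorem then says that the long-run overlap between output and target is exponentially small. This holds even if the initial state is prepared with full knowledge of $U$.

Some time averaging is necessary. For unitary $\mathcal N_s$, an initial state tailored to $U$ can make a Pauli output equal to one at any prescribed step.

## IV. Discussion

For overwriting Haar-random reservoirs, we have determined how far dissipation can improve the results of Ref. [4]. The concentration exponent can fall from $2$ to $1$, and the order of the memory bound cannot improve.

The assumptions show what a scalable design must change. It can scramble less, keep a memory outside the scrambled register, or tune the dissipation to the particular $U$. Dissipation that acts *during* the Hamiltonian evolution is also outside our model.

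We do not know the optimal exponent in Theorem 3. The reset channel shows that $1/3$ cannot be replaced by anything larger than $1$. Theorem 1 gives exponent $1$ unless the unitarity is exponentially close to one.

*Related work.* Wang [7] derived a recursion of the form (3) for the kernel of a reservoir that reuses a Haar unitary, for input channels with two Kraus operators and a fixed history length. Theorem 1 concerns individual outputs, allows any Kraus rank and is uniform in time.

Spectral gaps have been proved for mixtures of Haar unitaries [8] and for Haar isometries [9], and studied for random Kraus maps [10]. Proposition 1(b) applies to a Haar rotation of an arbitrary channel. Baumann et al. [11] bound the memory of arbitrary reservoirs under local depolarizing noise in terms of the entropy removed per step. We restrict the unitary instead, and allow any amount of entropy removal.

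## Appendix A: Output and memory under dissipation

**Setting and technical challenge.** We need second moments of *chains*

$$f=\operatorname{Tr}[O\,\Lambda(Y)],\qquad\Lambda=\mathcal U\mathcal N_\ell\,\mathcal U\cdots\mathcal N_2\,\mathcal U,\tag{A1}$$

where $O$ and $Y$ are traceless and Hermitian. The *length* $\ell$ counts the occurrences of $U$. As in Ref. [4], we unroll the repeated unitary into a single Haar integral. That integral has factorially many terms, and we must control them for arbitrary channels and growing $\ell$.

We work on traceless matrices, whose invariant tensors are indexed by derangements, that is, permutations without fixed points [12]. This step is close to the centred Weingarten calculus of Ref. [13].

### 1. Preliminaries

View $J_{(a,c),(a',c')}=d^{-1}\langle c|\mathcal N(|a\rangle\langle a'|)|c'\rangle$ as a tensor with row legs $a,c$ and column legs $a',c'$. For a set $F$ of legs, let $J_F$ be the matrix whose rows are indexed by $F$ and whose columns are indexed by the other legs.

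**Lemma 1 (Flattenings of a channel).** *If $F$ contains exactly one row leg or exactly one column leg, then $\|J^\circ_F\|\le2d^{-1/2}$. Also, channels of the form (2) satisfy $u\le1/d_a$.*

*Proof.* Since $J^\circ$ is a difference of two Choi states, it suffices to show $\|J_F\|\le d^{-1/2}$. Up to complements there are three cases.

(i) For $F=\{c,c'\}$, $J_F$ is the matrix of the map $\mathcal N/d$. The bound follows from $\|\mathcal N(X)\|_2\le\|X\|_1\le\sqrt d\|X\|_2$.

(ii) For $F=\{a',c\}$, $J_F$ is the partial transpose

$$J^\Gamma=d^{-1}(\mathcal N^\dagger\otimes\mathrm{id})(\mathrm{SWAP}).$$

The map $\mathcal N^\dagger$ is unital and completely positive, so $\|J^\Gamma\|\le1/d$.

(iii) A single leg is obtained from $\{a',c\}$ or its complement by moving one leg to the other side. This multiplies the norm by at most $\sqrt d$, as one sees by summing squares over the $d$ values of the moved leg.

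For the last claim, let $J_h$ be the Choi state of $\operatorname{Tr}_a\circ\,\mathcal E_t$. It has dimension $dd_h$, and the argument in (ii) applies to it. Hence $u\le\operatorname{Tr}[J_h^2]=\operatorname{Tr}[(J_h^\Gamma)^2]\le dd_h/d^2=1/d_a$. ∎

For $\sigma\in S_k$, put $|\sigma)=\sum_{a}\bigotimes_{i=1}^k|a_i\rangle\langle a_{\sigma(i)}|$, with the Hilbert–Schmidt inner product. Let $\Delta(X)=\operatorname{Tr}[X]I/d$ and $\Pi=(\mathrm{id}-\Delta)^{\otimes k}$. Let $h(\sigma,\tau)$ be the number of points at which $\sigma$ and $\tau$ differ.

**Lemma 2 (Haar average on traceless matrices).** *If $kd^{-1/8}$ is smaller than a suitable absolute constant, then*

$$\Pi\,\mathbb E_U[\mathcal U^{\otimes k}]\,\Pi=d^{-k}\sum_{\sigma,\tau\text{ derangements}}W_{\tau\sigma}\,\Pi|\tau)(\sigma|\Pi,$$

*where $|W_{\tau\sigma}-\delta_{\tau\sigma}|\le Ckd^{-1/8}\,d^{-h(\sigma,\tau)/8}$.*

*Proof.* The left side is the orthogonal projector onto the invariant vectors in the range of $\Pi$. By Schur–Weyl duality, these are spanned by the vectors $\Pi|\sigma)$, which vanish when $\sigma$ has a fixed point. We may therefore take $W=G^{-1}$, provided that the Gram matrix $G_{\sigma\tau}=d^{-k}(\sigma|\Pi|\tau)$ on derangements is invertible.

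Expand $\Pi=\sum_{A\subseteq[k]}(-1)^{|A|}\Delta_A$, where $\Delta_A$ applies $\Delta$ to the factors in $A$. Tracing these factors out of $|\sigma)$ gives $d^{j}|\sigma_A)$. Here $\sigma_A$ is obtained by deleting $A$ from the cycles of $\sigma$, and $j$ counts the cycles contained in $A$. For a derangement, $j\le|A|/2$.

Put $h=h(\sigma,\tau)$ and $h_A=h(\sigma_A,\tau_A)$. The permutation $\sigma_A\tau_A^{-1}$ has at most $k-|A|-h_A/2$ cycles. Also $h\le h_A+3|A|$, because deletion affects only the points of $A\cup\sigma^{-1}A\cup\tau^{-1}A$. Thus

$$0\le d^{-k}(\sigma|\Delta_A|\tau)\le d^{-|A|-h_A/2}\le d^{-|A|/4-h/4}.$$

Summing over $A$ gives

$$|G_{\sigma\tau}-\delta_{\sigma\tau}|\le d^{-h/4}\big[(1+d^{-1/4})^k-\delta_{\sigma\tau}\big].$$

The norm $\|M\|_*=\max_\sigma\sum_\tau|M_{\sigma\tau}|d^{h(\sigma,\tau)/8}$ is submultiplicative, by the triangle inequality for $h$. At most $k^h$ permutations lie at distance $h$ from a given one. Hence $\|G-I\|_*\le Ckd^{-1/8}\le1/2$. The Neumann series gives $\|G^{-1}-I\|_*\le 2Ckd^{-1/8}$. ∎

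### 2. Covariance of two chains

**Proposition 2.** *Let $f,f'$ be chains with the same observable $O$, sources $Y,Y'$ and lengths $\ell,\ell'$. Let $J_s^\circ$ and $J_s'^\circ$ be the centred Choi states of their channels. Suppose that all these channels have unitarity at most $x\le1$, that $D=xd$ is large, and that $k=\ell+\ell'\le2D^{1/20}$. Then*

$$\mathbb E_U[ff']=\frac{\operatorname{Tr}[O^2]}{d^2}\Big(\delta_{\ell\ell'}\operatorname{Tr}[YY']\prod_{s=2}^\ell\operatorname{Tr}[J_s^\circ J_s'^\circ]+\epsilon\Big),$$

*where $|\epsilon|\le Ck^2D^{-1/8}\,x^{(k-2)/2}\|Y\|_2\|Y'\|_2$.*

*Proof.* **Step 1: the diagrams.** Call the $k$ occurrences of $\mathcal U$ *slots*. If slot $i$ is not the last of its chain, write $i+1$ for the next slot and $J^\circ_{(i)}$ for the centred Choi state of the channel between them. If $i$ is the first slot of a chain, write $Y_{(i)}$ for its source.

Every matrix passing through a chain is traceless. We may therefore replace each channel $\mathcal N$ by $(\mathrm{id}-\Delta)\mathcal N(\mathrm{id}-\Delta)$, whose matrix entries are those of $dJ^\circ$. These maps, the sources and $O$ absorb the projectors $\Pi$ in Lemma 2. We obtain

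$$\mathbb E_U[ff']=d^{-2}\sum_{\sigma,\tau\text{ derangements}}W_{\tau\sigma}\,\mathcal C(\sigma,\tau),\tag{A2}$$

where

$$\mathcal C(\sigma,\tau)=\sum_{a,c\in[d]^k}\ \prod_{i\text{ first}}(Y_{(i)})_{c_ic_{\sigma(i)}}\prod_{i\text{ not last}}(J^\circ_{(i)})_{(a_i,c_{i+1}),(a_{\tau(i)},c_{\sigma(i+1)})}\prod_{i\text{ last}}O_{a_{\tau(i)}a_i}.$$

Because $\sigma$ and $\tau$ are derangements, every index joins two *different* tensors.

Contracting tensors $A$ and $A'$ along all their common legs gives a tensor of Euclidean norm at most $\|A\|_2\|A'\|_2$. This norm is also at most $\|A_F\|\,\|A'\|_2$, where $F$ is the set of contracted legs of $A$. Merging the tensors one at a time and using the first bound gives

$$|\mathcal C(\sigma,\tau)|\le K:=\operatorname{Tr}[O^2]\,\|Y\|_2\|Y'\|_2\,x^{(k-2)/2}.$$

**Step 2: broken slots suppress a diagram.** Call slot $i$ *intact* if one of the following holds:

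- $i$ and $\tau(i)$ are both last slots;
- neither is a last slot, and $\sigma(i+1)=\tau(i)+1$.

Otherwise call it *broken*. Let $V_i$ be the tensor after slot $i$, which is either $J^\circ_{(i)}$ or a copy of $O$. The tensors $V_i$ and $V_{\tau(i)}$ share the index $a_{\tau(i)}$.

Suppose that $i$ is broken and not last. The other column index of $V_i$ is $c_{\sigma(i+1)}$, and it does not belong to $V_{\tau(i)}$. So $V_i$ shares exactly one column leg with $V_{\tau(i)}$.

Suppose instead that $i$ is broken and last. Then $V_{\tau(i)}$ is a channel tensor. It shares exactly one row leg with $V_i$, because $O$ carries no $c$ index.

In both cases Lemma 1 applies. Contracting this pair first replaces one factor $\sqrt x$ in $K$ by $2d^{-1/2}$, which gains a factor $2D^{-1/2}$.

Each tensor belongs to at most two of the pairs $(V_i,V_{\tau(i)})$. If there are $B$ broken slots, we can therefore select at least $B/3$ disjoint pairs of this kind. Hence

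$$|\mathcal C(\sigma,\tau)|\le(2D^{-1/2})^{B/3}K.$$

Put $\theta=2D^{-1/8}$ and $h=h(\sigma,\tau)$. By Lemma 2 and $D\le d$,

$$|W_{\tau\sigma}\,\mathcal C(\sigma,\tau)|\le2\theta^{B+h}K.\tag{A3}$$

**Step 3: counting.** Specify the broken slots and the values of $\tau$ on them. Specify also the slots where $\sigma\ne\tau$ and the values of $\sigma$ on them.

These data determine $(\sigma,\tau)$, as we see by working backwards along each chain. At an intact last slot, $\tau(i)$ is the other last slot. At any other intact slot, $\tau(i)$ is the predecessor of $\sigma(i+1)$. In all cases $\sigma(i)$ is either specified or equal to $\tau(i)$. There are thus at most $k^{2(B+h)}$ pairs with given $B$ and $h$.

For large $D$ we have $k^2\theta\le8D^{-1/40}\le1/2$. By (A3), the terms with $B+h\ge1$ contribute at most $Ck^2\theta K$ to the sum in (A2).

If $B=h=0$, the reconstruction sends each slot to the slot of the other chain at the same distance from the end. This is possible only when $\ell=\ell'$. In that case

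$$\mathcal C=\operatorname{Tr}[O^2]\operatorname{Tr}[YY']\prod_{s=2}^{\ell}\operatorname{Tr}[J_s^\circ J_s'^\circ],$$

and its coefficient is $W_{\sigma\sigma}=1+O(kd^{-1/8})$. ∎

We record a consequence that allows the source to depend on $U$. Let $\{Z_j\}$ be a Hermitian orthonormal basis of the traceless matrices. For $\Lambda$ of length $\ell\le D^{1/20}$, Proposition 2 gives

$$\mathbb E_U\sup_{X}\operatorname{Tr}[O\Lambda(X)]^2=\sum_j\mathbb E_U\operatorname{Tr}[O\Lambda(Z_j)]^2\le2\operatorname{Tr}[O^2]\,x^{\ell-1}.\tag{A4}$$

The supremum is over traceless Hermitian $X$ with $\|X\|_2\le1$.

### 3. Proof of Theorem 1: Output at all times

Iterating Eq. (1) gives

$$\langle O\rangle_t=\sum_{s=1}^tf_s,\qquad f_s=\operatorname{Tr}[O\,\mathcal U\mathcal N_t\,\mathcal U\cdots\mathcal N_{s+1}\,\mathcal U(Y_s)].$$

The chain $f_s$ has length $t-s+1$. Likewise, Eq. (3) gives

$$v_t=\sum_{s=1}^t\|Y_s\|_2^2\prod_{r=s+1}^tu_r.\tag{A5}$$

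**Bounds on $v_t$ and $w_t$.** Run Eq. (1) with an independent Haar unitary at each step, and let $\tilde v_t=\mathbb E\|\rho_t-I/d\|_2^2\le1$. The unitary group acts irreducibly on the traceless matrices. Schur's lemma therefore gives $\tilde v_1=v_1$ and

$$\tilde v_t=\|Y_t\|_2^2+\frac{d^2}{d^2-1}\,u_t\,\tilde v_{t-1}\qquad(t\ge2).$$

Hence $v_t\le\tilde v_t\le1$. Since $\|Y_s\|_2\le1$, we also have $w_t\le2(1-\sqrt x)^{-3}\le16(1-x)^{-3}$.

From here on, express second moments in units of $\operatorname{Tr}[O^2]/d^2$. Put $T=\lfloor D^{1/20}\rfloor$ and write $\langle O\rangle_t=g_{\rm new}+g_{\rm old}$, where $g_{\rm new}$ collects the chains of length at most $T$.

**Recent sources.** Apply Proposition 2 to every pair of chains in $g_{\rm new}$, using $(\ell+\ell')^2\le4\ell^2\ell'^2$. The main terms give the part of (A5) with $s>t-T$. The omitted part is at most $x^Tv_{t-T}\le x^T$ if $t>T$, and is zero otherwise. Thus

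$$|\mathbb E_Ug_{\rm new}^2-v_t|\le CD^{-1/8}w_t^2+x^T.$$

The assumption on $1-x$ gives $D^{-1/8}w_t^2\le CD^{-1/200}$. Hence $\mathbb E_Ug_{\rm new}^2\le2$ for large $D$.

**Old sources.** If $t\le T$, then $g_{\rm old}=0$. Otherwise $g_{\rm old}=\operatorname{Tr}[O\Lambda(X)]$, where $\Lambda$ has length $T$ and

$$X=\mathcal N_{t-T+1}(\rho_{t-T})-\mathcal N_{t-T+1}(I/d).$$

This matrix depends on $U$. It is a difference of two states, so $\|X\|_2^2\le2$ for every $U$. By (A4), in our units,

$$\mathbb E_Ug_{\rm old}^2\le4d^2x^{T-1}=4D^2x^{T-3}.\tag{A6}$$

Since $x\le\exp(-D^{-1/50})$, both (A6) and $x^T$ are at most $\exp(-D^{1/40})$ for large $D$. Bounding the cross term by Cauchy–Schwarz completes the proof. ∎

### 4. Proof of Theorem 2: Optimal memory

Take $x=1/d_a\le1/2$, so that $D=d_h$. Keep the same units and the same definition of $T$. For large $D$ we have $\ell\le T/2$. Put $s_0=t-\ell+1$.

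The chains $f_s$ with $s>s_0$ do not depend on the random data. Therefore $\mathcal M_t(\ell;U)$ is at most the average over these data of $g^2$, where $g=\sum_{s\le s_0}f_s$.

Fix the data and apply Proposition 2 to the chains in $g$ of length at most $T$. The main terms sum to at most $v_{s_0}\prod_{r=s_0+1}^tu_r\le x^{\ell-1}$. The errors sum to at most

$$CT^2D^{-1/8}\Big(\sum_{j\ge\ell}x^{(j-1)/2}\Big)^2\le CD^{-1/40}x^{\ell-1}.$$

The remaining chains form $g_{\rm old}$. By (A6), its second moment is at most $16D^22^{-T/2}x^{\ell-1}$. Cauchy–Schwarz now gives $\mathbb E_Ug^2\le(1+CD^{-1/40})x^{\ell-1}$, which is the upper bound.

For attainment, let $\mathcal E_{s_0}$ reset all qubits to $|0\rangle$, and let $\rho_{a_{s_0}}$ be a uniformly random basis state. Afterwards use pure inputs and no dissipation. The output minus its mean over the input is a chain of length $\ell$ with source

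$$Y=(\rho_{a_{s_0}}-I/d_a)\otimes|0\rangle\langle0|,\qquad\|Y\|_2^2=1-1/d_a.$$

Its channels have unitarity $(1-d_h^{-2})/d_a$. Proposition 2 gives the claimed value. ∎

### 5. Proof of Proposition 1: Washout and spectral gap

Let $\|\Lambda\|_{\rm HS}$ be the Hilbert–Schmidt norm of $\Lambda$ restricted to traceless matrices. Summing (A4) over $O=Z_j$ gives $\mathbb E_U\|\Lambda\|_{\rm HS}^2\le2d^2x^{\ell-1}$.

(a) We have $\rho_\ell-\rho_\ell'=\Lambda(X)$ with $X=\mathcal N_1(\rho_0-\rho_0')$ and $\|X\|_2^2\le2$. Hence $\|\rho_\ell-\rho_\ell'\|_1^2\le2d\|\Lambda\|_{\rm HS}^2$, and the claim follows.

(b) Take $x=\max\{u(\mathcal N),d^{-1/2}\}$ and $\ell=\lfloor(xd)^{1/20}\rfloor\ge\lfloor d^{1/40}\rfloor$. Let $\lambda$ be the spectral radius of $\mathcal U\mathcal N$ on traceless matrices. We have $(\mathcal U\mathcal N)^\ell=\Lambda\mathcal N$ and $\|\mathcal N(X)\|_2\le\sqrt d\|X\|_2$. Therefore $\mathbb E_U\lambda^{2\ell}\le2d^3x^{\ell-1}$. By Markov's inequality, $\lambda^2\le x\,d^{5/\ell}=u(\mathcal N)+o(1)$ with probability at least $1-2/d$. ∎

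## Appendix B: Arbitrarily weak dissipation

**Setting and technical challenge.** The reservoir need not forget, so we must handle states that depend on $U$. We represent them as vectors in $L^2(\mathbb U(d))\otimes\mathbb C^d$. On polynomials of low degree, applying $U$ either adds a factor $U$ or cancels a factor $U^\dagger$. We show that a biased output uses up the cancelling component, and that channels replenish this component only slowly.

This picture follows the path-recording oracles of Refs. [14, 15]. Passing from high moments to an operator norm is a standard step, also used for quantum advice [16]. We prove the estimates that we need directly.

### 1. Preliminaries

Let $\mathcal P_{p,q}\subset L^2(\mathbb U(d))$ be the span of products of $p$ entries of $U$ and $q$ entries of $\bar U$. Since $\sum_{ij}|U_{ij}|^2=d$, we have $\mathcal P_{p,q}\subset\mathcal P_{p+1,q+1}$. The map $(\hat U\psi)(U)=U\psi(U)$ is an isometry from $\mathcal P_{p,q}\otimes\mathbb C^d$ into $\mathcal P_{p+1,q}\otimes\mathbb C^d$.

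For skew-Hermitian $A$, let $l_Af$ and $r_Af$ be the derivatives of $f(e^{zA}U)$ and $f(Ue^{zA})$ at $z=0$. Extend both complex-linearly in $A$, and define the Hermitian operators

$$L=\sum_{i,j}l_{|j\rangle\langle i|}\otimes|i\rangle\langle j|,\qquad R=\sum_{i,j}r_{|j\rangle\langle i|}\otimes|i\rangle\langle j|.$$

They preserve each space $\mathcal P_{p,q}\otimes\mathbb C^d$. We have $l_AU=AU$, and $l_A=r_{U^\dagger AU}$ at the point $U$. The product rule and the unitary invariance of SWAP then give $L\hat U=\hat U(d+R)$.

Let $P$ and $Q$ be the spectral projectors of $L\ge d/2$ and $R<-d/2$, respectively. Then

$$(1-P)\hat U=\hat UQ.\tag{B1}$$

The projector $Q$ selects the cancelling component. For example, $\psi(U)=U^\dagger v$ satisfies $R\psi=-d\psi$.

In the next two lemmas $p,q\le k$, and $\eta=\sqrt{k/d}$ is smaller than a suitable absolute constant. The observable $O$ is traceless, with $\|O\|\le1$.

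**Lemma 3.** *On $\mathcal P_{p,q}\otimes\mathbb C^d$, for every contraction $W:\mathbb C^d\to\mathbb C^d\otimes E$ with $E$ an auxiliary space,*

$$\|POP\|\le C\eta^2,\qquad\|QOQ\|\le C\eta^2,\qquad\|QWP\|\le C\eta.$$

*Proof.* Give each of the $p+q$ factors of a monomial a $d$-dimensional row register and a $d$-dimensional column register. The linear map sending basis vectors to monomials commutes with left and right translations. Hence $\mathcal P_{p,q}$ is unitarily equivalent to a subrepresentation of this tensor space. It suffices to prove the bounds on the whole tensor space.

The derivative $l_A$ acts as $A^{\mathsf T}$ on row registers of $U$ and as $-A$ on row registers of $\bar U$. The derivative $r_A$ acts as $A$ on column registers of $U$ and as $-A^{\mathsf T}$ on column registers of $\bar U$.

Let $\Omega_i$ project onto the standard maximally entangled state of the system and the $i$-th row register of $U$. Define $\Omega_j'$ in the same way with the $j$-th column register of $\bar U$. With $P_0=\sum_{i\le p}\Omega_i$ and $Q_0=\sum_{j\le q}\Omega_j'$, we obtain

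$$L=dP_0-(\text{a sum of $q$ swaps}),\qquad R=-dQ_0+(\text{a sum of $p$ swaps}).$$

Let $Z$ act on the system and on column registers only. Direct contraction gives

$$\|\Omega_iZ\Omega_i\|=\frac{\|\operatorname{Tr}_{\rm sys}Z\|}d,\qquad\|\Omega_iZ\Omega_{i'}\|=\frac{\|Z^\Gamma\|}d\quad(i\ne i'),\tag{B2}$$

where $\Gamma$ transposes the system.

The nonzero spectrum of $P_0$ is that of the block matrix $[\Omega_i\Omega_{i'}]$ on $\bigoplus_i\operatorname{ran}\Omega_i$. By (B2), it lies within $\eta^2$ of $1$. Since $\|L/d-P_0\|\le\eta^2$, the spectrum of $L/d$ lies within $2\eta^2$ of $\{0,1\}$. Thus $\|P-P_0\|\le3\eta^2$, and likewise $\|Q-Q_0\|\le3\eta^2$.

Factoring $P_0ZP_0$ through the block matrix $[\Omega_iZ\Omega_{i'}]$ and using $\|P_0\|\le2$ gives

$$\|P_0ZP_0\|\le\frac2d\big(\|\operatorname{Tr}_{\rm sys}Z\|+k\|Z^\Gamma\|\big).\tag{B3}$$

Taking $Z=O$ proves the first bound. The second follows in the same way.

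For the third, let $\Theta(X)=W^\dagger(X\otimes I)W$. This map is completely positive, and $\Theta(I)\le I$. We have $W^\dagger Q_0W=\sum_jZ_j$ with $Z_j=(\Theta\otimes\mathrm{id})(\Omega_j')$.

Each $Z_j$ is positive with trace at most $1$. Also $\|Z_j^\Gamma\|=d^{-1}\|(\Theta\otimes\mathrm{id})(\mathrm{SWAP})\|\le1/d$. By (B3),

$$\|P_0W^\dagger Q_0WP_0\|\le2\eta^2(1+\eta^2).$$

Replacing $P_0,Q_0$ by $P,Q$ gives $\|QWP\|^2\le C\eta^2$. ∎

**Lemma 4.** *Let $V:\mathbb C^d\to\mathbb C^d\otimes E$ be an isometry. Let $\psi\in\mathcal P_{p,q}\otimes\mathbb C^d\otimes E'$ have norm at most one, where $E'$ is a spectator space. Then*

$$|\langle\psi|O|\psi\rangle|\le C\big(\eta+\|(1-Q)V\psi\|\big).$$

*Proof.* For $\phi\in L^2(\mathbb U(d))\otimes\mathbb C^d$ with unnormalized system marginal $\omega$, set

$$\delta(\phi)=\|\phi\|^2-(\operatorname{Tr}\sqrt\omega)^2/d.$$

By the Schmidt decomposition, this is the squared distance from $\phi$ to the set of multiples of maximally entangled vectors. So $\sqrt\delta$ is 1-Lipschitz. The nearest such vector has norm at most $\|\phi\|$ and zero expectation of $O$. Hence

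$$|\langle\phi|O|\phi\rangle|\le2\|\phi\|\sqrt{\delta(\phi)}.\tag{B4}$$

Let $K_j$ be the Kraus operators of $V$. Hölder's inequality gives

$$\sum_j\|K_j\sqrt\omega\|_1^2\le\sum_j\|K_j\omega^{1/4}\|_2^2\,\|\omega^{1/4}\|_2^2=(\operatorname{Tr}\sqrt\omega)^2.$$

Therefore $\delta(\phi)\le\sum_j\delta(K_j\phi)$.

A unit vector in the range of $Q$ has $\|\omega-I/d\|_1\le C\eta^2$, by Lemma 3. The Fuchs–van de Graaf inequality $1-\operatorname{Tr}\sqrt{\omega/d}\le\frac12\|\omega-I/d\|_1$ then gives $\delta\le C\eta^2$ for that vector. Using the Lipschitz property, every $\phi\in\mathcal P_{p,q}\otimes\mathbb C^d$ satisfies

$$\delta(\phi)\le2\sum_j\Big(\delta(QK_j\phi)+\|(1-Q)K_j\phi\|^2\Big)\le C\eta^2\|\phi\|^2+2\|(1-Q)V\phi\|^2.$$

Apply this bound and (B4) to the components of $\psi$ in a basis of $E'$, and sum using Cauchy–Schwarz. ∎

### 2. Proof of Theorem 3: Time averages and steady states

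We may assume that $d$ is large. Put $T_0=\lfloor(d/n)^{1/3}\rfloor$ and $k=(n+1)T_0$, so that $\eta\le\sqrt2\,(n/d)^{1/3}$.

First let $t\le T_0$. Define the Hermitian matrix $X(U)$ by

$$\operatorname{Tr}[X(U)\rho_0]=\sum_{s=1}^t\operatorname{Tr}[O_s\rho_s].$$

Its entries lie in $\mathcal P_{t,t}$. Our task is to bound $\mathbb E_U\|X(U)\|^2$.

**Step 1: the cancelling component.** Let $V_s$ be a Stinespring isometry of $\mathcal N_s$ with a fresh environment, and let $V_{t+1}=I$. Take a unit vector $\Psi_0\in\mathcal P_{nt,nt}\otimes\mathbb C^d$ and set $\Psi_s=\hat UV_s\Psi_{s-1}$ for $s\le t$. All degrees are at most $k$. Define

$$\Psi_s^+=P\Psi_s,\qquad\Psi_s^-=(1-P)\Psi_s,$$

$$a_s=\|QV_s\Psi_{s-1}\|^2,\qquad b_s=\|(1-Q)V_{s+1}\Psi_s^-\|^2.$$

By (B1), $\|\Psi_s^-\|^2=a_s$. Hence $\|QV_{s+1}\Psi_s^-\|^2=a_s-b_s$. Lemma 3 gives $\|QV_{s+1}\Psi_s^+\|\le C\eta$. Therefore $a_{s+1}\le a_s-b_s+C\eta$, and summing over $s$ yields

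$$\sum_{s=1}^tb_s\le1+Ct\eta.\tag{B5}$$

**Step 2: the output.** Lemma 3 bounds $|\langle\Psi_s^+|O_s|\Psi_s^+\rangle|$ by $C\eta^2$. Lemma 4 bounds $|\langle\Psi_s^-|O_s|\Psi_s^-\rangle|$ by $C(\eta+\sqrt{b_s})$.

For the cross term, insert $I=V_{s+1}^\dagger[(1-Q)+Q]V_{s+1}$ and apply Lemma 3 with $W=V_{s+1}O_s$:

$$|\langle\Psi_s^-|O_s|\Psi_s^+\rangle|\le\sqrt{b_s}+\|QV_{s+1}O_sP\|\le\sqrt{b_s}+C\eta.$$

By (B5) and Cauchy–Schwarz,

$$|\langle\Psi_0|X|\Psi_0\rangle|=\Big|\sum_{s=1}^t\langle\Psi_s|O_s|\Psi_s\rangle\Big|\le\beta:=C\big(\sqrt t+t\sqrt\eta\big).$$

**Step 3: arbitrary initial states.** Step 2 shows that multiplication by $X$, compressed to $\mathcal P_{nt,nt}\otimes\mathbb C^d$, has norm at most $\beta$. For a constant basis vector $e_i$, the vectors $X^je_i$ stay in this space for all $j\le n$. Thus

$$\mathbb E_U\operatorname{Tr}[X^{2n}]=\sum_{i=1}^d\|X^ne_i\|_{L^2}^2\le d\,\beta^{2n}.$$

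Jensen's inequality gives $\mathbb E_U\|X\|^2\le d^{1/n}\beta^2=2\beta^2$. Dividing by $t^2$ proves the theorem for $t\le T_0$.

**Step 4: arbitrary times.** For $t>T_0$, split the steps into consecutive blocks of lengths between $T_0/3$ and $T_0$. Step 3 bounds the average over each block uniformly in the state that enters it, and its second moment is at most $C(n/d)^{1/3}$. The full average is a convex combination of the block averages, so it obeys the same bound.

For steady states, take $\mathcal N_s=\mathcal N$ and $O_s=O$, start from a fixed point, and let $t\to\infty$. ∎
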